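# Short Proofs of the Optimality and Order-optimality of Gated Priority-based Greedy Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Chen and Zhou (2026) studied online multi-item fulfillment from several front distribution centers and one regional center. They showed that gated priority-based greedy policies have the optimal competitive ratio under time-invariant variable costs, and are optimal up to a constant factor under time-varying costs. We give a short, self-contained proof of both results, for the same policies and against all randomized competitors. The upper bounds follow from a single sign change in the difference between greedy and offline shipments. The exact lower bound follows from an instance with one item per distribution center and one parameter. No constant is weakened, and the time-varying optimality factor improves from $6.473$ to $2+\sqrt{13}<5.61$. The same method yields the refinements for a single front distribution center.

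## 1. Introduction

A retailer that ships an order from a nearby front distribution center (FDC) may save money now and lack the stock for a better use later. A regional distribution center (RDC) can always serve the order, and splitting the order adds a fixed charge for each center involved. The retailer must make these choices before seeing future demand.

Chen, Chen, Chen and Zhou (2026), hereafter CCCZ, showed that simple rules handle this trade-off about as well as any online policy can. Their rules build a greedy plan from a ranking of the distribution centers (DCs). A gate then decides whether to execute that plan or send the whole order to the RDC. The purpose of this paper is to simplify the proof of their result.

### 1.1. Overview of the Model

<u>Model.</u> There are $K$ FDCs with finite stock and one RDC, indexed by $0$, with unlimited stock. DC $k$ charges $f_k$ for each order it takes part in, plus a variable cost for each unit it ships. Throughout,
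$$f=\min_{1\le k\le K}f_k,\qquad F=f_0+f_1+\dots+f_K .$$

<u>The main result.</u> By the main result of CCCZ we mean the following characterization for $K\ge2$, which comprises their Theorems 1–4 and Proposition 1.

- If variable costs vary over time within $[a,b]$, a gated greedy policy has competitive ratio at most $\max\{\theta^*,b/a\}$, where $\theta^*$ is the larger root of $\theta(f+a\theta)=f_0+b\theta$. No online policy improves on this by more than an absolute constant factor.
- If variable costs are time-invariant, the optimal competitive ratio is exactly $F/f$, and a gated greedy policy attains it.

### 1.2. Our Contributions

<u>A simpler proof.</u> Section 3 proves the main result in full and uses no outside theorem. Table 1 lists the simplifications. Section 4, which the main proof does not need, treats the single-FDC theorems. Our theorems carry the same numbers as those of CCCZ, and each is at least as strong as its counterpart.

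| Step | CCCZ | This paper |
|---|---|---|
| Comparing greedy and offline shipments | Dominance on every prefix of the ranking, in two steps of two cases each, then summation by parts | One sign change (Lemma 1) |
| Time-invariant upper bound | A piecewise intermediate cost, with cases on both the online and the offline decision | Two cases, on the offline decision only |
| Time-invariant lower bound | A block array of items, a count of depleted columns, Yao's principle, and eight parameters | $K+1$ items, a linear inequality, and one parameter |
| Time-varying optimality factor | Three cases comparing radicals, giving $6.473$ | One substitution into a quadratic, giving $5.61$ |

*Table 1. Comparison of the two proofs.*

<u>What is inherited.</u> The model, the policies and the form of the bounds are due to CCCZ. So is the idea of comparing the offline solution with greedy plans that may never be executed. Lemma 1 is a weighted form of their key lemma, with a different proof. The calculation that deduces Theorem 1 from it is theirs, as are the weights in Theorem 5 and the case structure of Theorems 6 and 8. The instances in Theorems 2, 7 and 9 are adapted from theirs. Theorem 4 keeps their pattern of one large order followed by many small ones, but uses a new instance.

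### 1.3. Literature Review

<u>Provable policies for multi-item fulfillment.</u> Jasin and Sinha (2015), Ma (2023) and Amil et al. (2025) analyze LP-based policies when the demand distribution is known. Zhao et al. (2025) bound the competitive ratio of the myopic policy for one FDC under adversarial demand. CCCZ extend that setting to several FDCs and richer costs, and theirs is the only earlier proof of the main result that we know of. Ling et al. (2026) study fulfillment with replenishment, which we do not consider.

<u>Sign-change arguments.</u> The last line of the proof of Lemma 1 is a classical device. It underlies the greedy solution of the continuous knapsack problem (Dantzig 1957), and it is the simplest of the sign-change criteria studied by Karlin and Novikoff (1963). Our observation is that the device still applies when a gate discards an arbitrary set of greedy plans.

## 2. Model Description

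FDC $k$ initially holds $I_{k,0}^i\in\mathbb Z_{\ge0}$ units of item $i$ and is never restocked. We write $I_{k,t}^i$ for the online policy's stock after period $t$. In period $t=1,\dots,T$ the policy sees an order for $S_t^i\in\mathbb Z_{\ge0}$ units of each item $i$, together with the variable costs $c_{k,t}^i$. The size of the order is $s_t=\sum_iS_t^i$. Empty orders are ignored, and all costs are nonnegative.

Without knowing $T$ or later data, the policy chooses a plan $m_t=(m_{k,t}^i)\ge0$ with $\sum_km_{k,t}^i=S_t^i$ and $m_{k,t}^i\le I_{k,t-1}^i$ for $k\ge1$. Our proofs hold whether or not fractional plans are permitted. The fixed and variable costs of a period-$t$ plan are
$$h(m_t)=\sum_{k=0}^Kf_k\,\mathbb I\Big(\sum_im_{k,t}^i>0\Big),\qquad v(m_t)=\sum_{k,i}c_{k,t}^im_{k,t}^i .$$
Let $V_t=h(m_t)+v(m_t)$. Fix an optimal offline solution $(m_t^*)$ and let $V_t^*=h(m_t^*)+v(m_t^*)$. Then $\mathrm{ALG}=\sum_tV_t$ and $\mathrm{OPT}=\sum_tV_t^*$.

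<u>Competitive ratio.</u> The competitive ratio of a policy is the least $R\ge1$ such that $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}$ on every admissible instance with the given fixed costs. We denote it by $\mathfrak R$ under Assumption 1 below and by $\mathfrak R_{\rm inv}$ under Assumption 2. We read $x/0$ as $\infty$ for $x>0$, and exclude parameters for which a stated bound contains $0/0$.

In every lower-bound proof, $R<\infty$ is the ratio of an arbitrary, possibly randomized, online policy. The FDCs are labeled so that $f_1=f$, and any FDC stock not mentioned is zero.

## 3. Competitive Ratio Upper and Lower Bounds for Multi-FDC Networks

### 3.1. Overview of the Argument

Fix an item and look at the lowest-ranked DC that a greedy plan ever reaches. Taken together, the greedy plans request all the stock of every DC ranked above it and nothing from any DC ranked below it. No offline solution can therefore be cheaper in the cost that defines the ranking. Ranking by fixed costs leads to Theorem 1, and ranking by variable costs leads to Theorem 3.

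### 3.2. The Gated Priority-based Greedy Framework

Each item has a ranking $\prec$ of the DCs. The *greedy plan* $\hat m_t$ visits the DCs in that order and takes from each as much of its current stock as the unmet demand requires. It never goes past the RDC. A *gated* policy ships the whole order from the RDC if its gate fires, and executes $\hat m_t$ otherwise. Its shipments and stocks are always integers.

**Lemma 1.** *Fix an item, a ranking $\prec$, weights $\alpha_k$ that are nondecreasing along $\prec$, and a set $B$ of periods. Suppose that whenever the policy ships the item from an FDC, the period $t$ lies in $B$ and the item is shipped as in $\hat m_t$. Then, omitting the item index,*
$$\sum_{t\in B}\sum_{k=0}^K\alpha_k\hat m_{k,t}\le\sum_{t\in B}\sum_{k=0}^K\alpha_km^*_{k,t}.$$

*Proof.* Let $x_k=\sum_{t\in B}\hat m_{k,t}$ and $y_k=\sum_{t\in B}m^*_{k,t}$. Both vectors sum to the demand in $B$, which we may assume is positive. Let $j$ be the last DC in the ranking with $x_j>0$, and choose $\tau\in B$ with $\hat m_{j,\tau}>0$.

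If $k\succ j$, then $x_k=0\le y_k$. If $k\prec j$, the plan $\hat m_\tau$ went past $k$, so $k$ is an FDC and $\hat m_{k,\tau}=I_{k,\tau-1}$. The rest of its initial stock was shipped under greedy plans in earlier periods of $B$, so $x_k\ge I_{k,0}\ge y_k$. Hence every term of the second sum below is nonpositive:
$$\sum_k\alpha_k(x_k-y_k)=\sum_k(\alpha_k-\alpha_j)(x_k-y_k)\le0.\qquad\blacksquare$$

### 3.3. Time-varying Variable Costs

**Assumption 1.** All variable costs lie in $[a,b]$, where $0<a\le b$.

The policy *Order-Size F-Priority* ranks the DCs by increasing $f_k$. Its gate fires when $s_t>\theta$, where $\theta\ge0$ is a parameter.

**Theorem 1.** *Under Assumption 1, for every $K\ge1$, Order-Size F-Priority satisfies*
$$\mathfrak R\le\max\Big\{\theta,\ \frac{f_0+b\theta}{f+a\theta},\ \frac ba\Big\}.$$
*In particular, $\mathfrak R\le\max\{\theta^*,b/a\}$ when $\theta$ equals $\theta^*=\sqrt{\frac{f_0}a+\frac{(f-b)^2}{4a^2}}-\frac{f-b}{2a}$.*

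*Proof.* Let $R$ be the stated maximum and $B=\{t:s_t\le\theta\}$. In a period of $B$, each DC used by the policy ships at least one unit, and each DC used offline ships at most $\theta$ units. Lemma 1 with $\alpha_k=f_k$, summed over the items, gives
$$\sum_{t\in B}h(m_t)\le\sum_{t\in B}\sum_{k,i}f_k\hat m_{k,t}^i\le\sum_{t\in B}\sum_{k,i}f_km_{k,t}^{i,*}\le\theta\sum_{t\in B}h(m_t^*).$$
Also $v(m_t)\le\frac ba\,v(m_t^*)$, so $\sum_{t\in B}V_t\le R\sum_{t\in B}V_t^*$.

For $t\notin B$ we have $V_t\le f_0+bs_t$. If $m_t^*$ uses the RDC, this is at most $\frac ba(f_0+as_t)\le RV_t^*$. Otherwise $V_t^*\ge f+as_t$, and
$$V_t\le(f_0+b\theta)+b(s_t-\theta)\le R(f+a\theta)+Ra(s_t-\theta)\le RV_t^*.$$
Finally, $\theta^*$ makes the first two terms of the maximum equal. $\blacksquare$

**Lower Bound.** CCCZ state the next bound with $\frac14$ in place of $\frac13$ and with the supremum restricted to $x\ge2$.

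**Theorem 2.** *Under Assumption 1, for $K\ge2$, every online policy satisfies*
$$\mathfrak R\ge L:=\max\Big\{1,\ \frac b{4a},\ \frac13\sup_{x>0}\min\Big\{x,\frac{f_0}{f+ax}\Big\}\Big\}.$$
*The third term is also a lower bound when $K=1$.*

*Proof.* Both constructions use a single item.

<u>Fixed costs.</u> FDC 1 holds $n=\lceil3R\rceil$ units, and every variable cost is $a$. The first order asks for $n$ units. Let $p$ be the probability that the policy uses the RDC for it. If the instance ends here, we get
$$pf_0\le R(f+na).$$
Suppose instead that $n$ single-unit orders follow. With probability $1-p$ the policy has emptied FDC 1, whereas an offline solution can save all its stock for these orders. Thus
$$(1-p)nf_0\le R(f_0+nf+2na).$$
Divide this by $n$ and add the previous inequality. Since $n\ge3R$ and $n+2\le6R$,
$$f_0\le R\big(f_0/n+2f+(n+2)a\big)\le f_0/3+2R(f+3aR).$$
So $f_0\le3R(f+3aR)$, and every $x>3R$ has $f_0/(f+ax)\le3R$. This proves the third term.

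<u>Variable costs.</u> FDCs 1 and 2 hold $N$ units each, and two orders of $N$ units arrive. In period 1 the unit cost is $a$ at both FDCs and $b$ at the RDC. One of the two FDCs ships at most $N/2$ units in expectation; call the other one $j$. In period 2 the unit cost is $a$ at FDC $j$ and $b$ elsewhere.

Since FDC $j$ ships at most $N$ units in total, the policy pays $b$ on at least $N/2$ units in expectation. Saving FDC $j$ for period 2 costs at most $F+2aN$. Hence $bN/2\le R(F+2aN)$, and $N\to\infty$ gives $R\ge b/(4a)$. $\blacksquare$

**Proposition 1.** *The bounds of Theorems 1 and 2 satisfy $\max\{\theta^*,b/a\}\le(2+\sqrt{13})L$.*

*Proof.* The definition of $L$ gives $b\le4aL$ and, on letting $x\downarrow3L$, also $f_0\le3L(f+3aL)$. Let $\gamma=2+\sqrt{13}$, so that $\gamma^2=4\gamma+9$. At $\theta=\gamma L$,
$$f_0+b\theta\le3Lf+(9+4\gamma)aL^2\le\theta(f+a\theta).$$
The quadratic $\theta(f+a\theta)-b\theta-f_0$ is negative on $(0,\theta^*)$, because its other root is nonpositive. Therefore $\theta^*\le\gamma L$. Moreover $b/a\le4L\le\gamma L$. $\blacksquare$

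### 3.4. Time-invariant Variable Costs

**Assumption 2.** The variable costs satisfy $c_{k,t}^i=c_k^i$ for all $t$.

The policy *Cost-Comparison V-Priority* ranks the DCs for item $i$ by increasing $c_k^i$. Its gate fires when the RDC-only plan is strictly cheaper than $\hat m_t$. It therefore always pays the smaller of the costs of these two plans.

**Theorem 3.** *Under Assumption 2, for every $K\ge1$, Cost-Comparison V-Priority satisfies $\mathfrak R_{\rm inv}\le\max\{F/f,\,2\}$.*

*Proof.* Apply Lemma 1 to each item $i$, with $\alpha_k=c_k^i$ and with $B$ the set of all periods. This gives $\sum_tv(\hat m_t)\le\sum_tv(m_t^*)$, and so
$$\mathrm{ALG}\le\sum_t\big[V_t-v(\hat m_t)+v(m_t^*)\big].\tag{1}$$
If $m_t^*$ uses an FDC, then $V_t^*\ge f+v(m_t^*)$. Since $V_t\le F+v(\hat m_t)$, the bracket is at most $F+v(m_t^*)\le(F/f)V_t^*$. Otherwise $m_t^*$ is the RDC-only plan, so $V_t\le V_t^*$ and the bracket is at most $2V_t^*$. $\blacksquare$

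**Lower Bound.** We give each DC its own item. A large first order forces the policy to nearly exhaust FDC 1's stock of the other DCs' items. Almost every later order then costs the policy at least $F$, while it costs $f$ offline.

**Theorem 4.** *Under Assumption 2, for every $K\ge1$, every online policy satisfies $\mathfrak R_{\rm inv}\ge F/f$.*

*Proof.* Take items $0,1,\dots,K$ and an integer $N\ge1/F$.

- FDC 1 holds $N^2$ units of every item and has zero variable costs.
- Each FDC $k\ge2$ holds $N^2$ units of item $k$.
- Each DC $k\ne1$, including the RDC, charges $1/N$ per unit of item $k$ and $F$ per unit of any other item.

The first order asks for $N^2$ units of each item other than item 1. Let $X$ be the total stock of these items that the policy leaves at FDC 1. It has shipped $X$ units from elsewhere and so has paid at least $X/N$. The instance could end here with $\mathrm{OPT}\le f$. Hence
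$$\mathbb E[X]\le RfN .$$

Now let $N^2$ further orders arrive, each for one unit of every item. An offline solution can ship item $k$ of the first order from DC $k$, and all later orders from FDC 1. Thus $\mathrm{OPT}\le F+KN+fN^2$.

Consider a later order in which the policy takes from FDC 1 a total of $y$ units of items other than item 1. We claim that this order costs at least $F(1-y)$. This is clear if $y\ge1$ or if all DCs are used. Otherwise $y<1$ and some DC $k$ is unused. Item $k$ is stocked only at DC $k$, FDC 1 and the RDC, so the RDC ships at least $1-y$ units of it. In particular $k\ne0$, so these units cost $F$ each, and the claim holds.

The values of $y$ sum to at most $X$, so $\mathrm{ALG}\ge F(N^2-X)$. Taking expectations,
$$F(N^2-RfN)\le R(F+KN+fN^2).$$
Divide by $N^2$ and let $N\to\infty$ to obtain $F\le Rf$. $\blacksquare$

The instance uses item-specific costs and multi-unit orders, both of which the model allows; the instance of CCCZ does not need them. Zero costs are inessential: charging $N^{-2}$ per unit at FDC 1 adds at most $K+1$ to each offline cost and leaves the limit unchanged.

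If $K\ge2$, or if $K=1$ and $f_0\ge f_1$, then $F/f\ge2$ and Theorems 3 and 4 match exactly. This completes the proof of the main result.

## 4. Refinements for Single-FDC Settings

Throughout this section $K=1$.

### 4.1. Time-varying Variable Costs

Fix $\eta\ge\sqrt{b/a}$. The *adjusted* ranking puts the FDC first for item $i$ in period $t$ exactly when $c_{1,t}^i<c_{0,t}^i/\eta$. Call such a pair $(i,t)$ *local*. Omitting indices, Assumption 1 gives
$$a\le c_1\le a\eta\le c_0\le a\eta^2\ \text{ for local pairs},\qquad c_0\le\eta\min\{c_0,c_1\}\ \text{ for all others}.\tag{2}$$

The policy *Cost-Comparison AdjV-Priority* combines this ranking, for $\eta=\sqrt{b/a}$, with the gate of Section 3.4.

**Theorem 5.** *Under Assumption 1, Cost-Comparison AdjV-Priority satisfies $\mathfrak R\le1+\max\{f_0/f_1,\sqrt{b/a}\}$.*

*Proof.* For each item, apply Lemma 1 to its local periods with $\alpha_1=a\eta$ and $\alpha_0=a\eta^2$. By (2), $c_k\le\alpha_k\le\eta c_k$ in those periods. In the other periods the greedy plan pays $c_0\le\eta\min\{c_0,c_1\}$ per unit. Hence $\sum_tv(\hat m_t)\le\eta\sum_tv(m_t^*)$, and (1) holds with $\eta\,v(m_t^*)$ in place of $v(m_t^*)$. The two cases in the proof of Theorem 3 now bound the bracket by $\max\{F/f_1,\eta\}V_t^*$ and $(1+\eta)V_t^*$, respectively. $\blacksquare$

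The policy *Order-Size AdjV-Priority* uses $\eta=\sqrt{\max\{f_0/2,b\}/a}$ and $\theta=f_0/(2a\eta)$. It ships the whole order from the FDC if $s_t\le\theta$ and the stock suffices. Otherwise it executes the greedy plan for the adjusted ranking. CCCZ prove the next bound with $4+\sqrt2$ in place of $5$.

**Theorem 6.** *Under Assumption 1, if $f_0\ge f_1$, Order-Size AdjV-Priority satisfies $\mathfrak R\le5\eta$.*

*Proof.* Let $\tilde m_t$ be the greedy plan that ranks the FDC first for every item. Let $B_i$ consist of the periods $t$ for which $s_t\le\theta$ or $(i,t)$ is local, and put
$$D_t=\sum_{i:\,t\in B_i}\big(m_{0,t}^{i,*}-\tilde m_{0,t}^i\big),\qquad\lambda=3a\eta(\eta-1).$$
The policy takes item $i$ from the FDC only in $B_i$, and then as in $\tilde m_t$. Lemma 1 with $\alpha_1=0$ and $\alpha_0=1$ gives $\sum_tD_t\ge0$. It thus suffices to show that $V_t+\lambda D_t\le5\eta V_t^*$ for every $t$.

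<u>Case 1: $s_t>\theta$.</u> The fixed cost is at most $2f_0\le4a\eta s_t$, so charge $4a\eta$ to each unit. A local item is shipped as in $\tilde m_t$, and has $c_1\le a\eta$ and $c_0-\lambda\le a\eta$. Its contribution to $V_t+\lambda D_t$ is at most
$$5a\eta S+\lambda m_0^*\le5\eta(am_1^*+a\eta m_0^*).$$
Any other item contributes at most $(4a\eta+c_0)S$. By (2), each contribution is at most $5\eta$ times the item's offline variable cost.

<u>Case 2: $s_t\le\theta$ and $m_t^*$ uses the RDC.</u> Since $b+\lambda\le4a\eta^2$,
$$V_t+\lambda D_t\le2f_0+(b+\lambda)\theta\le(2+2\eta)f_0\le4\eta V_t^*.$$

<u>Case 3: $s_t\le\theta$ and $m_t^*$ uses only the FDC.</u> Here $D_t=-d$, where $d$ is the number of ordered units that the policy's FDC lacks. If $d=0$, then $V_t=V_t^*$. If $d\ge1$, these units and the RDC's fixed charge cost at most $f_0+bd\le3a\eta^2d=\lambda d+3a\eta d$. Every other unit costs at most $\eta c_1$. Therefore
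$$V_t-\lambda d\le f_1+3\eta\sum_ic_{1,t}^iS_t^i\le3\eta V_t^*.\qquad\blacksquare$$

The *Better-of-Two* policy of CCCZ chooses between these two policies in advance, so its guarantee follows from Theorems 5 and 6.

**Lower Bound.**

**Theorem 7.** *Under Assumption 1, every online policy satisfies*
$$\mathfrak R\ge\max\Big\{1,\ \frac13\sqrt{\frac ba},\ \frac13\sup_{x>0}\min\Big\{x,\frac{f_0}{f_1+ax}\Big\}\Big\}.$$

*Proof.* The third term comes from Theorem 2. For the second, let the FDC hold $N$ units of one item. An order for $N$ units arrives with $(c_0,c_1)=(\sqrt{ab},a)$. If the RDC ships $z$ of them in expectation, ending the instance gives $\sqrt{ab}\,z\le R(F+aN)$. Appending an order for $N$ units with $(c_0,c_1)=(b,a)$ gives $b(N-z)\le R(F+2\sqrt{ab}\,N)$. Divide these inequalities by $\sqrt{ab}\,N$ and $bN$, respectively, add them, and let $N\to\infty$. The result is $1\le3R\sqrt{a/b}$. $\blacksquare$

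### 4.2. Time-invariant Variable Costs

Let $f_1>0$ and $w=f_0/f_1$. The policy *Randomized-Cost-Comparison V-Priority* ranks the DCs by variable cost and computes $r=\sum_i(c_0^i-c_1^i)\hat m_{1,t}^i/f_1$. Its gate fires with probability
$$p=\begin{cases}1,&r\le1,\\[2pt] \dfrac{1-w(w+r)}{1+(w+r)(r-1)},&1<r\le1/w-w,\\[8pt] 0,&\text{otherwise.}\end{cases}$$

**Theorem 8.** *Under Assumption 2, Randomized-Cost-Comparison V-Priority satisfies $\mathfrak R_{\rm inv}\le1+g$. Here $g=1/(1-w+2\sqrt{1-w})$ if $w<(\sqrt5-1)/2$, and $g=w$ otherwise.*

*Proof.* Let $B$ consist of the periods in which the gate does not fire or $m_t^*$ uses the FDC. On every sample path, Lemma 1 with $\alpha_k=c_k^i$ gives
$$\mathrm{ALG}\le\sum_tW_t,\qquad W_t=V_t+\mathbb I(t\in B)\big(v(m_t^*)-v(\hat m_t)\big).$$
Condition on the history before period $t$, which fixes $r$ and $p$.

- Suppose $m_t^*$ uses the FDC. Then $W_t-v(m_t^*)$ equals $f_0+rf_1$ if the gate fires, and is at most $f_0+f_1$ if not. So $\mathbb E[W_t]\le V_t^*+(w+p(r-1))f_1$, and $V_t^*\ge f_1$.
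- Suppose $m_t^*$ uses only the RDC. Then $W_t=V_t^*$ if the gate fires, and $W_t\le V_t^*+f_1$ if not. So $\mathbb E[W_t]\le V_t^*+(1-p)f_1$, and $V_t^*\ge(w+r)f_1$.

It remains to check that $w+p(r-1)\le g$ and $1-p\le(w+r)g$. We always have $g\ge w$, since $2w\sqrt{1-w}\le w^2+1-w$ for $w\le1$. This settles the first range of $r$, and also the third, where $(w+r)w>1$. The middle range is nonempty only if $w<(\sqrt5-1)/2$. There, with $u=w+r-1>0$,
$$w+p(r-1)=\frac{1-p}{w+r}=\frac1{u+(1-w)+(1-w)/u}\le g$$
by the AM–GM inequality. $\blacksquare$

**Lower Bound.**

**Theorem 9.** *Under Assumption 2, every online policy satisfies $\mathfrak R_{\rm inv}\ge\max\{1+f_0/f_1,\ 5/4\}$.*

*Proof.* Theorem 4 gives the first term, so we may assume $f_0<f_1$. Let the FDC hold two units of one item, with $c_1=0$ and $c_0=2f_1-f_0\ge f_1$. An order for one unit arrives. Let $p$ be the probability that the policy serves it from the RDC alone, at cost $2f_1$. Ending the instance here gives $R\ge1+p$.

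Now append an order for two units, so that $\mathrm{OPT}\le3f_1$. If the policy left the FDC untouched in period 1, it pays at least $3f_1$ in total. Otherwise it pays $f_1$ in period 1, and $f_0+c_0=2f_1$ for the unit that the RDC must supply at some point. It also pays for either a second use of the FDC or a second RDC unit, so its total is at least $4f_1$. Hence $3R\ge4-p$. Adding the two inequalities gives $4R\ge5$. $\blacksquare$

## 5. Conclusion

All five upper bounds of CCCZ depend on inventory only through Lemma 1. The remaining steps compare costs within a single period. Their exact lower bound needs only one item per DC and a bound on expected leftover stock. The exact optimal ratio under time-varying costs is still undetermined; for $K\ge2$ it is now known to within a factor of $2+\sqrt{13}$.
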